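# A short proof of global convergence for the limited-memory method with the infinitely repeated BNS update

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vlček and Lukšan proposed a limited-memory variable metric method that combines an infinitely repeated BNS update with corrections for conjugacy. They proved its global convergence, under the Wolfe line search, for uniformly convex functions with bounded second derivatives. We give a short proof of this theorem under the same assumptions. The update does not change when the stored pairs are rescaled. After rescaling, the data range over a compact set on which the updated matrix is continuous and positive definite, so no trace or determinant estimates are needed. The proof also shows that one safeguard of the method can be omitted and another weakened. The formula for the repeated update is derived as well, under the original spectral radius condition.

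**Keywords:** Unconstrained minimization, limited-memory methods, the repeated BFGS update, Stein equation, global convergence

## 1 Introduction

We consider the minimization of a smooth function $f:\mathcal R^N\to\mathcal R$ by limited-memory variable metric (VM) methods. The standard ones are the L-BFGS method [6] and its matrix form, the BNS method [3], recalled in Section 2.

Al-Baali [1, 2] suggested applying some of the stored BFGS updates more than once. Vlček and Lukšan [13] repeated the whole BNS update infinitely many times and identified the limit, which exists under a spectral radius condition (Theorem 3.1 in [13]). They combined it with the corrections for conjugacy from [11, 12] and proved that the resulting algorithm converges globally for uniformly convex functions with bounded second derivatives (Theorem 7.1 in [13]). Our numbered references and comparisons concern the report version of [13].

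Their convergence proof uses the trace and determinant technique of Powell [10] and Liu and Nocedal [6]; see [5] for a recent use of this technique. It treats the standard and the repeated update separately. It requires five auxiliary lemmas, a theorem on the block structure of the solution to a Lyapunov equation, and formulas from [14] for the inverse and the determinant of a block update. For finitely many BFGS updates, traces and determinants can be avoided by the norm estimates in [8, Lemma 4.1] and [7, Lemma 4.1]. These estimates grow with the number of updates, so they do not pass to the limit considered here.

We replace all estimates of the VM matrices by one compactness argument, Lemma 5.1, which serves both updates. In Section 3 we derive the repeated update. In Section 4 we state a class of algorithms containing that of [13], and in Section 5 we prove its global convergence. The series solution of the Stein equation and the treatment of the corrected vectors follow [13]. The final line search argument is the classical one of Zoutendijk, see [9, Section 3.2], and the linear rate is deduced as in [6]. No lemma of [13] or [14] is assumed.

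Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|_F$ the Frobenius norm and $\varrho(\cdot)$ the spectral radius. We use two textbook facts [4]: $\varrho$ is continuous, and $C^i\to0$ geometrically if $\varrho(C)<1$.

## 2 The standard BNS method

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. An iteration of a VM method has the form $x_{k+1}=x_k+s_k$, $s_k=t_kd_k$, $d_k=-H_kg_k$, where $t_k>0$ satisfies the Wolfe conditions

$$f_{k+1}-f_k\le\varepsilon_1t_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\varepsilon_2g_k^Td_k, \tag{2.1}$$

with $0<\varepsilon_1<1/2$ and $\varepsilon_1<\varepsilon_2<1$. Such a stepsize exists if $f$ is continuously differentiable and bounded below and $g_k^Td_k<0$ [9, Lemma 3.1]. We put $y_k=g_{k+1}-g_k$ and $b_k=s_k^Ty_k$. For a descent direction, (2.1) gives $b_k>0$.

Let $S,Y\in\mathcal R^{N\times m}$ be such that $A=S^TY$ has positive diagonal entries. Let $D$ be the diagonal part of $A$ and $R$ its upper triangular part, including the diagonal. Define

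$$M=R^{-T}DR^{-1},\qquad P=I-YR^{-1}S^T,\qquad C=AR^{-1}-I.$$

The matrix $M$ is symmetric positive definite. The *BNS update* of a matrix $H^I$ is

$$H_+=SMS^T+P^TH^IP. \tag{2.2}$$

## 3 The repeated BNS update

Repeating (2.2) with fixed $S,Y$ produces the sequence

$$\bar H_0=H^I,\qquad \bar H_{i+1}=SMS^T+P^T\bar H_iP,\quad i\ge0. \tag{3.1}$$

Its limit, the *repeated BNS update*, is described by the following result, Theorem 3.1 of [13].

**Theorem 3.1.** *Let $H^I\in\mathcal R^{N\times N}$ and $\varrho(C)<1$. Then $I+C$ and $A$ are nonsingular, and the Stein equation*

$$X=C^TXC+M \tag{3.2}$$

*has a unique solution $X^*$, which is symmetric positive definite. The sequence (3.1) converges to*

$$H_+=SX^*S^T+Q^TH^IQ,\qquad Q=I-YA^{-1}S^T. \tag{3.3}$$

*Equation (3.2) is equivalent to $A^TX(2R-A)+(2R-A)^TXA=2D$. It is also equivalent to $\tilde X=\tilde C^T\tilde X\tilde C+D$, where $\tilde X=R^TXR$ and $\tilde C=R^{-1}CR=R^{-1}(A-R)$.*

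**Proof.** Since $-1$ is not an eigenvalue of $C$, the matrix $I+C=AR^{-1}$ is nonsingular. The series $X^*=M+\sum_{j\ge1}(C^j)^TMC^j$ converges, solves (3.2) and is symmetric positive definite. The difference $E$ of two solutions satisfies $E=(C^i)^TEC^i\to0$, so the solution is unique.

We have $S^TP=-CS^T$, and $QY=0$ gives $QP=Q$. Hence

$$P^i=(Q+YA^{-1}S^T)P^i=Q+YA^{-1}(-C)^iS^T\to Q.$$

Unrolling (3.1), we therefore obtain

$$\bar H_i=S\Big(\sum_{j<i}(C^j)^TMC^j\Big)S^T+(P^i)^TH^IP^i\;\to\;SX^*S^T+Q^TH^IQ.$$

The two equivalent forms follow on multiplying (3.2) by $R^T$ on the left and by $R$ on the right, and using $CR=A-R=R\tilde C$. □

## 4 Corrections for conjugacy and the algorithm

Before it is stored, the pair $s_k,y_k$ is corrected by means of earlier pairs with indices in a set $J_k$:

$$\tilde s_k=s_k-\sum_{i\in J_k}\frac{s_k^T\tilde y_i}{\tilde b_i}\,\tilde s_i,\qquad \tilde y_k=y_k-\sum_{i\in J_k}\frac{\tilde s_i^Ty_k}{\tilde b_i}\,\tilde y_i,\qquad \tilde b_k=\tilde s_k^T\tilde y_k. \tag{4.1}$$

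The following algorithm keeps only those rules of [13] that our proof uses. The remaining choices are arbitrary.

**Algorithm 4.1**

*Data:* An integer $\hat m>1$, parameters $\varepsilon_1,\varepsilon_2$ as in (2.1), $\delta_1,\rho\in(0,1)$ and $\Delta>1$.

*Step 0: Initiation.* Choose $x_0$ and set $H_0=I$, $k=0$.

*Step 1: Line search.* Stop if $g_k=0$. Otherwise find $x_{k+1}$ as in Section 2 and set $\zeta_k=b_k/|y_k|^2$.

*Step 2: Correction.* Choose $J_k=\emptyset$, or $J_k=\{k-1\}$ if $k\ge1$, or $J_k=\{k-2,k-1\}$ if $k\ge2$ and $J_{k-1}\ne\emptyset$. The choice must satisfy

$$b_k-\sum_{i\in J_k}\frac{(s_k^T\tilde y_i)(\tilde s_i^Ty_k)}{\tilde b_i}\ge\delta_1b_k, \tag{4.2}$$

$$|\tilde s_i|\le\Delta|s_i|,\quad|\tilde y_i|\le\Delta|y_i|,\qquad i\in J_k, \tag{4.3}$$

which the empty set always does. Compute (4.1).

*Step 3: VM update.* Set $m=\min(k+1,\hat m)$, $S=[\tilde s_{k-m+1},\dots,\tilde s_k]$, $Y=[\tilde y_{k-m+1},\dots,\tilde y_k]$ and $H^I=\zeta_kI$. Define $H_{k+1}$ either by (2.2) or by (3.3), the latter being allowed only if $\varrho(C)\le\rho$. Increase $k$ by one and go to Step 1.

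**Lemma 4.1.** *Let $b_0,\dots,b_k>0$. Then $\tilde b_k\ge\delta_1b_k$, and $\tilde s_i^T\tilde y_j=0$ for all distinct $i,j\in J_k\cup\{k\}$.*

**Proof.** We use induction on $k$, the case $J_k=\emptyset$ being trivial. Otherwise $J_k\subset J_{k-1}\cup\{k-1\}$, so $\tilde s_i^T\tilde y_j=0$ for distinct $i,j\in J_k$. Then (4.1) gives $\tilde s_k^T\tilde y_j=\tilde s_j^T\tilde y_k=0$ for $j\in J_k$. Consequently $\tilde b_k=\tilde s_k^Ty_k$, which is the left side of (4.2). □

**Lemma 4.2.** *Algorithm 6.1 of [13] is a special case of Algorithm 4.1.*

**Proof.** That algorithm uses the same line search, the corrections (4.1) and the updates (2.2) and (3.3) of $\zeta_kI$. Its reduced Lyapunov equation serves only to evaluate (3.3). Its correction indicator $i_C$ is the size of $J_k$. Before any correction, its Step 2 tests (4.2) and tests (4.3) for $i=k-1$. It allows $i_C=2$ only if $J_{k-1}\ne\emptyset$, in which case (4.3) for $i=k-2$ was tested in the preceding iteration.

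Its Step 5 selects (3.3) only if $n=m-1-i_C\ge1$ and $\|R_{11}\tilde C_{11}R_{11}^{-1}\|_F\le\rho$, where the subscript denotes the leading block of order $n$. By Lemma 4.1, the last $1+i_C$ columns of $A-R$ vanish, and so do those of $\tilde C=R^{-1}(A-R)$. Therefore

$$\varrho(C)=\varrho(\tilde C)=\varrho(\tilde C_{11})\le\|R_{11}\tilde C_{11}R_{11}^{-1}\|_F\le\rho.$$

All its other tests merely choose among options that Algorithm 4.1 leaves open. □

## 5 Global convergence

The hypothesis on $f$ is that of [13].

**Assumption 5.1.** *The function $f$ is twice differentiable and bounded below, and for all $x\in\mathcal R^N$ the eigenvalues of $\nabla^2f(x)$ lie in a fixed interval $[\underline G,\overline G]\subset(0,\infty)$.*

For $\theta\ge1$, we call a pair of vectors $s,y$ *$\theta$-bounded* if

$$s^Ty>0,\qquad |s|^2\le\theta\,s^Ty,\qquad |y|^2\le\theta\,s^Ty.$$

This property is preserved when $s$ and $y$ are multiplied by the same positive number.

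**Lemma 5.1.** *Given $N$, $m$, $\theta\ge1$ and $\rho\in(0,1)$, there is $c\ge1$ with the following property. Let $H^I=\zeta I$ with $\zeta\in[1/\theta,\theta]$, and let each pair of corresponding columns of $S,Y\in\mathcal R^{N\times m}$ be $\theta$-bounded. Then the matrix (2.2) is symmetric with eigenvalues in $[1/c,c]$. If $\varrho(C)\le\rho$, so is the matrix (3.3).*

**Proof.** *(i) Scaling.* Replace $S,Y$ by $SW,YW$, where $W$ is a positive diagonal matrix. Then $A,R,D$ become $WAW,WRW,WDW$, and $C$ becomes $WCW^{-1}$. Thus $P$, $SMS^T$ and $\varrho(C)$ do not change. Neither do the matrices (3.1), and hence neither does their limit. Taking $W=D^{-1/2}$, we may assume that $D=I$.

*(ii) Compactness.* The data $(S,Y,\zeta)$ now lie in the compact set $\mathcal K$ defined by the conditions that $D=I$, that all columns of $S,Y$ have norm at most $\sqrt\theta$, and that $\zeta\in[1/\theta,\theta]$. On $\mathcal K$ we have $\det R=1$, so $R^{-1}$, $M$ and $C$ are continuous functions of the data. In particular, the subset $\mathcal K_\rho$ on which $\varrho(C)\le\rho$ is compact. By Theorem 3.1, on $\mathcal K_\rho$ the matrix $A$ is nonsingular and (3.2) is a nonsingular linear system for the entries of $X$. Thus $A^{-1}$ and $X^*$ are continuous on $\mathcal K_\rho$ by Cramer's rule.

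*(iii) Positivity.* Both updates are symmetric and satisfy

$$v^TH_+v=(S^Tv)^TX(S^Tv)+\zeta\,|v-YVS^Tv|^2, \tag{5.1}$$

with $(X,V)=(M,R^{-1})$ for (2.2) and $(X,V)=(X^*,A^{-1})$ for (3.3). In both cases $X$ is positive definite. Let $|v|=1$. If $S^Tv\ne0$, the first term is positive, and if $S^Tv=0$, the second term equals $\zeta$. So (5.1) is a positive continuous function on the product of the unit sphere with $\mathcal K$, or with $\mathcal K_\rho$, respectively. Its minimum on this compact set is positive and its maximum is finite. □

**Lemma 5.2.** *Let Assumption 5.1 hold. There is $\theta\ge1$, independent of $k$, such that whenever Algorithm 4.1 has made nonzero steps $s_0,\dots,s_k$, the pair $\tilde s_k,\tilde y_k$ is $\theta$-bounded and $\zeta_k\in[1/\theta,\theta]$.*

**Proof.** Let $L=\max(\overline G,1/\underline G)\ge1$. For $i\le k$ we have $y_i=G_is_i$, where the mean Hessian $G_i=\int_0^1\nabla^2f(x_i+\tau s_i)\,d\tau$ has eigenvalues in $[1/L,L]$. Hence $s_i,y_i$ is $L$-bounded and $\zeta_i\in[1/L,L]$. For $i\in J_k$, (4.3) and Lemma 4.1 yield

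$$\frac{|\tilde s_i|\,|\tilde y_i|}{\tilde b_i}\le\frac{\Delta^2}{\delta_1}\,\frac{|s_i|\,|y_i|}{b_i}\le\frac{\Delta^2L}{\delta_1}.$$

Each sum in (4.1) has at most two terms, so $|\tilde s_k|\le\gamma|s_k|$ and $|\tilde y_k|\le\gamma|y_k|$ with $\gamma=1+2\Delta^2L/\delta_1$. Since $\tilde b_k\ge\delta_1b_k$, we can take $\theta=\gamma^2L/\delta_1$. □

**Theorem 5.1.** *Let Assumption 5.1 hold. Then Algorithm 4.1, and in particular Algorithm 6.1 of [13], either stops with $g_k=0$ or satisfies $\lim_{k\to\infty}|g_k|=0$. In the latter case $x_k$ converges R-linearly to the minimizer of $f$.*

**Proof.** Take $\theta$ from Lemma 5.2, and let $c$ be the largest of the constants in Lemma 5.1 for $m=1,\dots,\hat m$. If $H_k$ is positive definite and $g_k\ne0$, then $d_k$ is a descent direction and Step 1 yields $s_k\ne0$. By induction, the two lemmas show that the algorithm is well defined and that every $H_k$ is symmetric with eigenvalues in $[1/c,c]$.

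Suppose that the algorithm does not stop. We have $-g_k^Td_k\ge|g_k|^2/c$ and $|d_k|\le c|g_k|$. The second condition in (2.1) gives

$$(1-\varepsilon_2)|g_k|^2/c\le y_k^Td_k\le\overline G\,t_k|d_k|^2\le\overline G\,c^2t_k|g_k|^2,$$

so $t_k\ge(1-\varepsilon_2)/(\overline Gc^3)$. The first condition then gives

$$f_k-f_{k+1}\ge\eta|g_k|^2,\qquad \eta=\varepsilon_1(1-\varepsilon_2)/(\overline Gc^4). \tag{5.2}$$

As $f$ is bounded below, $\sum_k|g_k|^2<\infty$, and so $|g_k|\to0$.

Finally, by uniform convexity, $f$ has a unique minimizer $x^*$, and

$$\underline G\,|x_k-x^*|^2/2\le f_k-f(x^*)\le|g_k|^2/(2\underline G).$$

With (5.2), the right inequality gives $f_{k+1}-f(x^*)\le(1-2\underline G\eta)(f_k-f(x^*))$. The left one then gives R-linear convergence of $x_k$. □

Compactness supplies no numerical value of $c$, but $c$ can be chosen independently of $N$. Indeed, both updates act as $\zeta I$ on the orthogonal complement of the span of the columns of $S$ and $Y$. On that span they are given by the same formulas, written in an orthonormal basis. It therefore suffices to apply Lemma 5.1 in dimensions at most $2m$.

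## 6 Conclusions

Under Assumption 5.1, the convergence theorem of [13] follows from the scale invariance, continuity and positive definiteness of the two updates, together with elementary bounds on the corrected pairs. The argument holds for every fixed memory size $\hat m>1$.

Two safeguards were introduced in [13] for the analysis of the repeated update. The first, $\min_i\tilde b_i\ge\varepsilon_D\|A\|_F$ with a fixed $\varepsilon_D>0$, is not needed for convergence in exact arithmetic. The second, the Frobenius norm test, can be weakened to $\varrho(C)\le\rho$ with a fixed $\rho<1$. We have not studied the numerical effect of these changes.
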